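\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf The Best Time-Varying Learning Rate For A High Order Tuner Under Regularly Fading Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Annaswamy combined Heavy Ball momentum with a time-varying learning rate, proved exponential convergence under persistent excitation, and reported benefits when the excitation fades. We ask how much a better learning rate could achieve. Consider noise-free regression with $n\ge2$ parameters, a fixed momentum pole $0<|b|<1$, and excitation that fades like $r^k$ in its weakest direction. We prove that if $r<|b|^n$, no sequence of learning rate matrices chosen from the regressors makes the tuner converge from all initial conditions. For regular regressors, which include sums of damped sinusoids that are bounded and bounded away from zero, this threshold is exact. Above it the best convergence factor is $|b|^{1/2}r^{-1/(2n)}$, and it is attained by positive definite learning rates that look a bounded number of steps ahead. In an explicit example, the original update fails for all $r<(3/4)^{1/(2n-2)}$ under every tuning that its convergence theorem permits.
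\end{abstract}

\section{Introduction}
Online parameter estimators often have to work with data that become less informative over time. As a plant settles to a set point, its regressor approaches a fixed direction and the excitation in the other directions dies out exponentially.

The standard remedy for poor excitation is a time-varying learning rate. Recursive least squares (RLS) with forgetting converges exponentially under persistent excitation (PE) \cite{J}. For RLS, necessary and sufficient conditions weaker than PE are known \cite{BGB}, as are designs that let the probing signal vanish \cite{OG}. The limits of the scalar-gain stochastic gradient algorithm without PE are studied in \cite{YZ}.

A second line of work adds momentum \cite{P}. The resulting high-order tuners (HT) are stable for arbitrary regressors \cite{G} and converge exponentially under PE \cite{CA22}. A stochastic counterpart under conditional PE is given in \cite{JZG}. Cui and Annaswamy \cite{CA} joined the two ideas. They equipped the Heavy Ball tuner with an RLS-like matrix gain and showed that, for suitable hyperparameters, the momentum filter does not prevent exponential convergence under PE. On the basis of a simulation with exponentially fading excitation, they suggested that momentum is most useful when the excitation is weak. They proposed other gain updates for this regime as future work.

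This raises the question of what the tuner can do with the best possible learning rate. We allow any sequence of matrices that depends on the regressors but not on the estimates. Let $b\neq0$ be the pole of the filter, and let $r$ be the fading rate of Definition \ref{def:r}. We prove that every learning rate that gives convergence from all initial conditions has a convergence factor of at least
\begin{equation}\label{eq:gamma}
\gamma=|b|^{1/2}\,r^{-1/(2n)} .
\end{equation}
In particular, no such learning rate exists when $r<|b|^n$. The main result is that, when $r>|b|^n$, the factor \eqref{eq:gamma} is attained on every regressor sequence that is regular in the sense of Definition \ref{def:reg}. On regular regressors with $r>0$ that stay away from zero, RLS with enough forgetting always converges. The threshold is therefore caused by the filter.

The factor $|b|^{1/2}$ is the familiar determinant bound for the Heavy Ball method and appears in Polyak's analysis \cite{P}. To our knowledge, the dependence on $r$ and its attainability are new. The recent lower bound for Heavy Ball schedules in \cite{MZ} concerns scalar step sizes and a fixed convex loss. Our construction is closest in spirit to pole assignment and nullification by time-varying memoryless output feedback \cite{AW,ArW}. Those results treat time-invariant plants. Here the output map varies and degenerates, the gain has a sign constraint, and feedback cannot change the determinant.

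Sections \ref{sec:prob} and \ref{sec:alg} describe the problem and the algorithm. Section \ref{sec:stab} proves the lower bound and constructs the optimal learning rate. Section \ref{sec:ex} compares the optimum with the update of \cite{CA} and with RLS, and Section \ref{sec:con} concludes.

\section{Problem Statement}\label{sec:prob}
We consider the linear regression
\[
y_k=\phi_k^\top\theta^*,\qquad \theta^*\in\R^n,\quad n\ge2,
\]
which includes the nonlinear ARMA models of \cite{CA}. The goal is to identify $\theta^*$. Write $\hat\phi_k=\phi_k/\|\phi_k\|$, with $\hat\phi_k=0$ if $\phi_k=0$. The regressor is PE if there are $\epsilon_1,\epsilon_2>0$ and $\Delta T$ such that $\epsilon_1I\le\sum_{i=k}^{k+\Delta T-1}\phi_i\phi_i^\top\le\epsilon_2I$ for all $k$.

Throughout, $\beta\in(0,2)\setminus\{1\}$ is the momentum hyperparameter and $b=1-\beta$, so that $0<|b|<1$. The excluded value $\beta=1$ means no momentum. For a scalar or vector sequence $x$, let
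\[
(Dx)_k=x_{k+1}-(1+b)x_k+bx_{k-1}.
\]
The solutions $x_k=p+b^kq$ of $Dx=0$ are called \emph{free motions}. They are the error trajectories of the tuner when adaptation is switched off.

\begin{definition}[Fading rate]\label{def:r}
The fading rate of the regressor is
\[
r=\inf_{p\ne0,\;q\in\R^n}\ \limsup_{k\to\infty}\big|\hat\phi_k^\top(p+b^kq)\big|^{1/k}\in[0,1].
\]
\end{definition}

With $q=0$ this is the decay rate of the excitation in its weakest direction, which is thus an upper bound for $r$. The vector $q$ accounts for resonance with the filter. For instance, $\phi_k=(1,b^k)$ is orthogonal to the free motion $(b^k,-1)$ and has $r=0$.

The next definition is needed only for the upper bound. It asks that neighboring windows carry comparable information and that the fading be uniform.

\begin{definition}[Regular regressor]\label{def:reg}
The regressor is regular if $\phi_k\ne0$ for all large $k$ and there are constants $T,C$ such that $E_t(x)=\max_{t\le k<t+T}|\hat\phi_k^\top x_k|$ satisfies
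\begin{gather}
C^{-1}E_t(x)\le E_{t+1}(x)\le CE_t(x),\label{eq:R1}\\
E_t(x)\ge t^{-C}r^t\big(\|x_t\|+\|x_{t+1}\|\big)\label{eq:R2}
\end{gather}
for all large $t$ and all free motions $x$ in $\R^n$.
\end{definition}

Lemma \ref{lem:reg} gives two broad classes of regular regressors.

\section{The Algorithm}\label{sec:alg}
The tuner of \cite{CA} is
\begin{equation}\label{eq:ht}
\theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k),\qquad
\vartheta_{k+1}=\vartheta_k-\frac{F_k\phi_k(\phi_k^\top\theta_{k+1}-y_k)}{\N_k},
\end{equation}
where $\N_k=1+\eta\phi_k^\top F_{k-1}\phi_k$ and $\eta>0$. In \cite{CA} the matrices are generated by
\begin{equation}\label{eq:ca}
F_k=\lambda\Big(F_{k-1}-\kappa\frac{F_{k-1}\phi_k\phi_k^\top F_{k-1}}{\N_k}\Big).
\end{equation}
We keep \eqref{eq:ht} and leave the matrices free. A \emph{learning rate} is any sequence $F=(F_k)_{k\ge-1}$ of symmetric positive definite matrices. It may be unbounded and may depend on the whole regressor sequence, but it is the same for all initial estimates.

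Let $x_k=\theta_{k+1}-\theta^*$. Eliminating $\vartheta_k$ by means of $\beta\vartheta_k=\theta_{k+1}-b\theta_k$ gives
\begin{equation}\label{eq:err}
(Dx)_k=-g_k\phi_k^\top x_k,\qquad g_k=\beta F_k\phi_k/\N_k .
\end{equation}
Conversely, any vector $g_k$ with $\phi_k^\top g_k>0$ is produced by the positive definite matrix
\begin{equation}\label{eq:real}
F_k=\frac{\N_k}{\beta}\Big(\frac{g_kg_k^\top}{\phi_k^\top g_k}+I-\hat\phi_k\hat\phi_k^\top\Big).
\end{equation}
The state $X_k=(x_k,x_{k-1})$ is a fixed invertible linear image of $(\theta_k-\theta^*,\vartheta_k-\theta^*)$. Write $X_k=\Phi_kX_0$. We say that the tuner \emph{converges} if $\Phi_k\to0$. Its \emph{convergence factor} is
\[
\rho(F)=\limsup_{k\to\infty}\|\Phi_k\|^{1/k},
\]
and the convergence is exponential if $\rho(F)<1$.

\section{Stability Analysis}\label{sec:stab}
\subsection{A Lower Bound For Every Learning Rate}
Each step of the tuner multiplies volume by $|b|^n$, whatever the gain. The following lemma turns this fact into a bound on the effect of one sample. The gain does not appear in the bound.

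\begin{lemma}\label{lem:vol}
Let $\bar x$ be a free motion, $\bar X_k=(\bar x_k,\bar x_{k-1})$, and $\xi_k=\Phi_k^{-1}\bar X_k$. There is a constant $C$, depending only on $b$, such that
\[
\|\xi_{k+1}-\xi_k\|\le C\,|b|^{-nk}\,|\hat\phi_k^\top\bar x_k|\,\big(\|\Phi_k\|+\|\Phi_{k+1}\|\big)^{2n-1}.
\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:err} reads $\Phi_{k+1}=A(I-L_kc_k^\top)\Phi_k$, where
\[
A=\begin{bmatrix}(1+b)I&-bI\\ I&0\end{bmatrix},\qquad
c_k=\begin{bmatrix}\hat\phi_k\\0\end{bmatrix},\qquad
L_k=\begin{bmatrix}0\\-\|\phi_k\|g_k/b\end{bmatrix}.
\]
Since $c_k^\top L_k=0$, we have $\det\Phi_k=b^{nk}$ and $(I-L_kc_k^\top)^{-1}=I+L_kc_k^\top$. Together with $\bar X_{k+1}=A\bar X_k$, this gives
\[
\xi_{k+1}-\xi_k=(\hat\phi_k^\top\bar x_k)\,\Phi_k^{-1}L_k .
\]
Assume $L_k\ne0$, and take an orthonormal basis of $\R^{2n}$ that contains $L_k/\|L_k\|$ and $c_k$. By Cramer's rule, $|\det\Phi_k|\,\|\Phi_k^{-1}L_k\|/\|L_k\|$ is the volume spanned by the $2n-1$ rows $v^\top\Phi_k$, where $v$ runs over the basis vectors other than $L_k/\|L_k\|$. Hadamard's inequality yields
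\[
|b|^{nk}\|\Phi_k^{-1}L_k\|\le\|L_k\|\,\|c_k^\top\Phi_k\|\,\|\Phi_k\|^{2n-2}
=\|\Phi_k-A^{-1}\Phi_{k+1}\|\,\|\Phi_k\|^{2n-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:low}
For every regressor sequence and every learning rate, the following hold.
\begin{itemize}
\item[(i)] If the tuner converges, then $r\rho(F)^{2n}\ge|b|^n$. In particular, $r\ge|b|^n$.
\item[(ii)] If $\sum_k|b|^{-nk}|\hat\phi_k^\top(p+b^kq)|<\infty$ for some $p\ne0$ and some $q$, then either the estimates are unbounded for almost every initial condition, or $\theta_k\to\theta^*+p$ for some initial condition.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\rho'>\rho(F)$ and $r'>r$. Choose a free motion $\bar x$ with $p\ne0$ and $\hat\phi_k^\top\bar x_k=O(r'^k)$. By Lemma \ref{lem:vol},
\[
\|\xi_{k+1}-\xi_k\|=O(\tau^k),\qquad \tau=r'\rho'^{\,2n-1}/|b|^n .
\]
On the other hand, $\|\xi_k\|\ge\|\bar X_k\|/\|\Phi_k\|$ and $\bar X_k\to(p,p)\ne0$. Thus $\|\xi_k\|\to\infty$, which forces $\tau\ge1$. It follows that $c\rho'^{-k}\le\|\xi_k\|\le Ck\tau^k$ for some $c>0$ and all large $k$, so $\tau\rho'\ge1$. Now let $\rho'\downarrow\rho(F)$ and $r'\downarrow r$. The second claim follows from $\rho(F)\le1$.

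(ii) If $\Phi_k$ is unbounded, the initial errors with bounded trajectories form a proper subspace. If $\Phi_k$ is bounded, Lemma \ref{lem:vol} with $\bar x_k=p+b^kq$ shows that $\xi_k$ has a limit $\xi$. Then $\Phi_k\xi-\bar X_k=\Phi_k(\xi-\xi_k)\to0$.
\end{proof}

\begin{remark}
The proof uses neither symmetry nor positivity of $F_k$. Theorem \ref{thm:low} covers the projections, barrier functions and variable forgetting factors suggested in \cite{CA}, as long as they are not driven by the estimates.
\end{remark}

\begin{remark}
The bound does not depend on starting with nonzero momentum, provided the starting time is arbitrary. Let $U$ be the span of all solutions of \eqref{eq:err} that are at rest at some time $s$, meaning $\theta_s=\vartheta_s$ or, equivalently, $x_s=x_{s-1}$. Put $V_k=\{x_k-x_{k-1}:x\in U\}$. At time $k$, $U$ contains every state with $x_k-x_{k-1}\in V_k$. Hence $\dim V_k=\dim U-n$, and \eqref{eq:err} gives $V_{k+1}=V_k+\R g_k$. So $V_k$ is a fixed subspace $V$, and solutions in $U$ are constant modulo $V$. If they all tend to zero, then $V=\R^n$ and $U$ contains every solution.
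\end{remark}

\subsection{An Optimal Learning Rate}
Assume now that the regressor is regular and $r>0$. To use a signal of relative size $r^t$, we apply a gain of size $r^{-t}$ once per cycle. This is safe only if the prediction error at that instant has relative size $r^t$ for every initial condition. The other steps of the cycle are used to arrange this.

We write $a\lesssim a'$ if $a\le Ct^Ca'$, where $t$ is the starting time of the current cycle and $C$ does not depend on $t$.

We first fix coordinates. For $\ell$ uniformly distributed on the unit sphere, the event $|\ell^\top\hat\phi_k|<k^{-2}$ has probability $O(k^{-2})$. By the Borel--Cantelli lemma, some $\ell$ satisfies $|\ell^\top\hat\phi_k|\ge k^{-2}$ for all large $k$. Rotate so that $\ell$ is the first basis vector. Dividing $\phi_k$ by a nonzero scalar and multiplying $g_k$ by it changes neither \eqref{eq:err} nor $\phi_k^\top g_k$. With $m=n-1$, we may therefore write, for large $k$,
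\[
\phi_k=(1,\psi_k),\quad\|\psi_k\|\le k^2,\qquad x_k=(w_k,z_k)\in\R\times\R^m,\qquad e_k=w_k+\psi_k^\top z_k .
\]
Then $|\hat\phi_k^\top x_k|\le|e_k|\le k^2|\hat\phi_k^\top x_k|$. Let $\mathcal Z$ be the $2m$-dimensional space of free motions in $\R^m$, and define linear functionals on it by
\[
d_k(z)=\psi_{k+1}^\top z_{k+1}-(1+b)\psi_k^\top z_k+b\psi_{k-1}^\top z_{k-1}.
\]
The next lemma supplies the gains $h_k$ used inside one cycle.

\begin{lemma}\label{lem:steer}
Let $P=4m(T+2)+6$, and fix $a\ne0$ and $C_0>0$. For every large $t$ and every linear functional $\Lambda$ on $\mathcal Z$ with $|\Lambda(z)|\le C_0r^t(\|z_t\|+\|z_{t+1}\|)$, there are numbers $f_t,\dots,f_{t+P}$ and $h_{t+1},\dots,h_{t+P-1}$ such that
\begin{gather}
f_t=f_{t+P}=0,\qquad f_{t+1}=1,\qquad f_{t+P-1}=a,\label{eq:f1}\\
(Df)_k=-h_kf_k,\qquad 0<h_k\lesssim1,\qquad |f_k|\lesssim1\qquad(t<k<t+P),\label{eq:f2}\\
\sum_{t<k<t+P}b^{t+P-1-k}f_kd_k=\Lambda.\label{eq:f3}
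\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: two well-conditioned bases.} Put $\|z\|_*^2=\sum_{t<k<t+P}d_k(z)^2$. Consider the $4m$ runs of $T$ consecutive times that start at $t+4+j(T+2)$, for $0\le j<4m$. They are at distance at least $3$ from each other, from $t+1$ and from $t+P-1$.

Fix a run, starting at $s$, and fix $z\in\mathcal Z$. Let $M$ be the maximum of $|d_k(z)|$ over the run. Choose the scalar free motion $w$ for which $e_k=w_k+\psi_k^\top z_k$ vanishes at $s-1$ and $s$. Since $(De)_k=d_k(z)$, we get $E_s(w,z)\le CM$. By \eqref{eq:R1}, the same bound, with a larger constant, holds for $E_{s'}(w,z)$ whenever $t\le s'\le t+P$. Thus $|e_k|\lesssim M$ for $t\le k\le t+P$. Applying $D$ and using \eqref{eq:R2}, we obtain
\[
\|z\|_*\lesssim M,\qquad r^t(\|z_t\|+\|z_{t+1}\|)\lesssim M\le\|z\|_* .
\]
So $\|\cdot\|_*$ is a Euclidean norm on $\mathcal Z$. In the dual norm, $\|d_k\|\le1$ and $\|\Lambda\|\lesssim1$. Moreover, for every unit vector $z$, each run contains a time $k$ with $|d_k(z)|\gtrsim1$.

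Select one time from each of the first $2m$ runs by applying this property to a unit vector annihilated by the functionals already selected. Each new functional is at distance $\gtrsim1$ from the span of the earlier ones. We obtain a set $S$ such that $(d_k)_{k\in S}$ is a basis with smallest singular value $\gtrsim1$. The other $2m$ runs give a second such set $S'$. The weights in \eqref{eq:f3} have modulus between $|b|^P$ and $1$ and do not affect these estimates.

\emph{Step 2: a sparse solution.} Call the times in $S\cup S'\cup\{t+1,t+P-1\}$ \emph{anchors}. Impose \eqref{eq:f1}, and for now put $f_k=0$ away from the anchors. Then \eqref{eq:f3} determines the values on $S$ as affine functions of the values on $S'$. The linear part of this map has an inverse of norm $\lesssim1$, so each of these $2m$ functions has a gradient of norm $\gtrsim1$. The subset of the cube $[1,2]^{2m}$ on which one of them has modulus below $\delta$ therefore has volume $\lesssim\delta$. Hence we can choose the values on $S'$ in this cube so that
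\begin{equation}\label{eq:anch}
1\lesssim|f_k|\lesssim1\quad\text{at every anchor.}
\end{equation}

\emph{Step 3: positive gains.} For every other time $k$ with $t<k<t+P$, let $k^+$ be the next anchor and put $|f_k|=\varepsilon^{k^+-k}$. If $k-1$ is an anchor, give $f_k$ the sign opposite to that of $bf_{k-1}$. Otherwise give it the sign of $(-1)^{k^+-k}f_{k^+}$. Restore \eqref{eq:f3} by adjusting the values on $S$. The adjustment is $\lesssim\varepsilon$. We take $\varepsilon=t^{-C'}$ with $C'$ so large that the anchors keep their signs and satisfy \eqref{eq:anch}, and that $\varepsilon/|f_k|\to0$ at the anchors as $t\to\infty$.

The recursion in \eqref{eq:f2} now holds with
\[
h_k=1+b-\frac{f_{k+1}}{f_k}-\frac{bf_{k-1}}{f_k}.
\]
We have $|h_k|\lesssim1$, because $|f_k|\lesssim1$ and $1/|f_k|\lesssim1$. For positivity, recall that $1+b>0$ and consider three cases.
\begin{itemize}
\item If $k$ is an anchor, both neighboring values have modulus at most $\varepsilon$. So $h_k=1+b+o(1)$.
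\item If $k-1$ is an anchor, then $k+1$ is not. The term $-bf_{k-1}/f_k$ is positive and exceeds $|f_{k+1}/f_k|$, since $|f_{k+1}|\le\varepsilon$.
\item Otherwise $-f_{k+1}/f_k>0$ and $|f_{k-1}/f_k|=\varepsilon$. So $h_k\ge1+b-\varepsilon$.
\end{itemize}
In each case $h_k>0$ for large $t$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the regressor be regular, with fading rate $r$. There is a learning rate for which the tuner \eqref{eq:ht} converges exponentially if and only if $r>|1-\beta|^n$. In that case
\[
\min_F\rho(F)=\gamma=|1-\beta|^{1/2}\,r^{-1/(2n)},
\]
and some learning rate satisfies $\|\Phi_k\|\le Ck^C\gamma^k$ for a constant $C$ and all $k\ge1$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:low}, $\rho(F)<1$ implies $r>|b|^n$ and $\rho(F)\ge\gamma$. It remains to construct the learning rate. By \eqref{eq:real}, it suffices to give vectors $g_k$ with $\phi_k^\top g_k>0$ from a large time $t_0$ onward. Before $t_0$ we take $F_k=I$. All estimates below are uniform over $\|X_0\|\le1$.

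\emph{Step 1: the gains.} Let $t_i=t_0+iP$, and let $v_i$ run cyclically through the standard basis of $\R^m$. On the cycle from $t_i$ to $t_{i+1}$, apply Lemma \ref{lem:steer} with
\[
a=-\gamma^P/b,\qquad \Lambda(z)=a\,r^{t_{i+1}}Q_i\begin{bmatrix}z_{t_i}\\z_{t_i+1}\end{bmatrix},
\]
where $Q_i$ is a periodic sequence of row vectors chosen in Step 3. Set
\[
g_k=(h_k,0)\quad(t_i<k<t_{i+1}),\qquad
g_{t_i}=r^{-t_i}\big(1+\psi_{t_i}^\top v_i,\,-v_i\big).
\]
Then $\phi_k^\top g_k$ equals $h_k$ or $r^{-t_i}$, and is positive.

\emph{Step 2: one cycle.} For a solution of \eqref{eq:err}, put
\[
\hat e_i=r^{-t_i}e_{t_i},\qquad Z_i=(z_{t_i},z_{t_i+1}),\qquad B_i=(0,v_i),\qquad
J_*=\begin{bmatrix}0&1\\-b&1+b\end{bmatrix}^P,\qquad J=J_*\otimes I_m .
\]
We have $(Dz)_{t_i}=v_i\hat e_i$, and $(Dz)_k=0$ inside the cycles. Hence
\begin{equation}\label{eq:Z}
Z_{i+1}=JZ_i+B_{i+1}\hat e_{i+1}.
\end{equation}
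Write $t=t_i$ and $t'=t_{i+1}$. On $[t,t']$, the sequence $z$ is the free motion with initial data $Z_i$, and
\begin{equation}\label{eq:e}
(De)_k=-h_ke_k+d_k(z)\qquad(t<k<t').
\end{equation}
By \eqref{eq:f2} and \eqref{eq:e}, the Wronskian $\omega_k=f_ke_{k+1}-f_{k+1}e_k$ satisfies
\[
\omega_k-b\omega_{k-1}=f_k(De)_k-e_k(Df)_k=f_kd_k(z).
\]
By \eqref{eq:f1}, $\omega_t=-e_t$ and $\omega_{t'-1}=ae_{t'}$. Summing and using \eqref{eq:f3} gives $ae_{t'}=-b^{P-1}e_t+\Lambda(z)$, that is,
\begin{equation}\label{eq:ehat}
\hat e_{i+1}=\Big(\frac{b}{\gamma r}\Big)^{P}\hat e_i+Q_iZ_i .
\end{equation}
Equations \eqref{eq:Z} and \eqref{eq:ehat} form a closed system in which the regressors no longer appear.

\emph{Step 3: pole placement.} Let $B_*=(0,1)^\top$. The matrix $J_*^m$ is invertible and has distinct eigenvalues, with eigenvectors $(1,1)$ and $(1,b)$. So $(J_*^m,B_*)$ is controllable, and there is a row $K_*$ such that both eigenvalues of $(I+B_*K_*)J_*^m$ equal $\gamma^{mP}$. Taking determinants,
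\[
\chi:=1+K_*B_*=(\gamma^2/b)^{mP}.
\]
Since $P$ is even and $\gamma^{2n}=|b|^n/r$, we have
\begin{equation}\label{eq:match}
\big(b/(\gamma r)\big)^P=\gamma^P\chi .
\end{equation}
Put $K_i=K_*\otimes v_i^\top$, so that $1+K_iB_i=\chi$. Choose
\[
Q_i=K_{i+1}J-\gamma^PK_i,
\]
and let $\zeta_i=\chi\hat e_i-K_iZ_i$. By \eqref{eq:Z}, $\zeta_{i+1}=\hat e_{i+1}-K_{i+1}JZ_i$. Equations \eqref{eq:Z}, \eqref{eq:ehat} and \eqref{eq:match} then give
\[
\zeta_{i+1}=\gamma^P\zeta_i,\qquad Z_{i+1}=(I+B_{i+1}K_{i+1})JZ_i+B_{i+1}\zeta_{i+1}.
\]
The homogeneous part of the second equation has period $m$ and acts separately on the coordinates of $z$. Each coordinate receives one feedback step per period, so its period map is similar to $(I+B_*K_*)J_*^m$. All multipliers therefore equal $\gamma^{mP}$, and
\begin{equation}\label{eq:dec}
\|Z_i\|+|\hat e_i|\lesssim\gamma^{t_i}.
\end{equation}

\emph{Step 4: the remaining coordinate.} On $[t,t']$ write $e=e_{t+1}f+\tilde e$. Then $\tilde e$ solves \eqref{eq:e} with $\tilde e_t=r^t\hat e_i$ and $\tilde e_{t+1}=0$. The cycle has fixed length and $h_k\lesssim1$, so \eqref{eq:dec} gives $|\tilde e_k|\lesssim\gamma^t$ throughout it. At the end of the cycle,
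\[
(Dw)_{t'}=-(1+\psi_{t'}^\top v_{i+1})\hat e_{i+1}.
\]
Hence $|(De)_{t'}|\lesssim\gamma^t$ by \eqref{eq:dec}. Also $|e_{t'}|\lesssim\gamma^t$ and $-be_{t'-1}=\gamma^Pe_{t+1}-b\tilde e_{t'-1}$. Therefore
\[
|e_{t'+1}-\gamma^Pe_{t+1}|\lesssim\gamma^t .
\]
Dividing by $\gamma^{t'}$ and summing over the cycles gives $|e_{t_i+1}|\lesssim\gamma^{t_i}$. It follows that $e_k$, $z_k$ and $w_k=e_k-\psi_k^\top z_k$ are all $O(k^C\gamma^k)$.
\end{proof}

\begin{remark}
Once $\ell$, $r$ and the constants are fixed, $F_k$ uses regressors at most $P$ steps ahead. It can thus be implemented by processing the data with a fixed delay. If the regressor is known to obey a linear recurrence of given order, a finite initial segment determines it, and no delay is needed.
\end{remark}

\begin{remark}
The construction relies on exact cancellations and on gains of size $r^{-k}$. Its purpose is to show that Theorem \ref{thm:low} cannot be improved. We claim neither robustness to noise nor uniformity in the starting time.
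\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Persistent Excitation And Damped Sinusoids}
\begin{lemma}\label{lem:reg}
The regressor is regular in each of the following cases.
\begin{itemize}
\item[(i)] It is PE and $\phi_k\ne0$ for large $k$. In this case $r=1$.
\item[(ii)] For large $k$ it is bounded, bounded away from zero, and equal to a finite sum $\sum_j\pi_j(k)\mu_j^k$, with vector polynomials $\pi_j$ and nonzero complex modes $\mu_j$. If no two modes have ratio $b$, one may take $q=0$ in Definition \ref{def:r}.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\phi_k$ is bounded, $\hat\phi_k$ is also PE. Write a free motion as $x_k=p+b^{k-t}q$. The first and the last $\Delta T$ samples of the window give, respectively,
\[
\|q\|\le C(E_t(x)+\|p\|),\qquad \|p\|\le C(E_t(x)+|b|^T\|q\|),
\]
with $C$ independent of $T$. For large $T$, $E_t(x)$ is therefore comparable to $\|p\|+\|q\|$, and so to $\|x_t\|+\|x_{t+1}\|$. This gives $r=1$, \eqref{eq:R1} and \eqref{eq:R2}.

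(ii) The normalization affects only constants. All sequences $\sigma_k=\phi_k^\top(p+b^kq)$ eventually obey one linear recurrence with nonzero roots. Let $T$ be its order. The shift is invertible on its solution space, which gives \eqref{eq:R1}. For \eqref{eq:R2} we may assume $r>0$. Fix a norm on the solution space, and let $\Pi_\varrho$ be the spectral projection onto the modes of modulus at least $\varrho>0$. The Jordan form of the shift gives
\[
E_t(x)\ge c\,t^{-T}\varrho^t\|\Pi_\varrho\sigma\| .
\]
If $\Pi_r\sigma=0$, then $p=0$ by the definition of $r$. By linearity, $\|p\|\le C\|\Pi_r\sigma\|$. If $\Pi_{r|b|}\sigma=0$, then $p=0$ and $\limsup|\phi_k^\top q|^{1/k}<r$, so $q=0$ as well. Thus $\|q\|\le C\|\Pi_{r|b|}\sigma\|$. These bounds give \eqref{eq:R2}. Finally, if no two modes have ratio $b$, then $\phi_k^\top p$ and $b^k\phi_k^\top q$ share no mode and cannot cancel.
\end{proof}

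For PE regressors that are eventually nonzero, the best convergence factor is therefore exactly $|1-\beta|^{1/2}$, whatever the level of excitation.

The second experiment of \cite{CA} identifies the four coefficients of
\[
G(\mu)=\frac{-0.6213\mu+0.5839}{\mu^2-1.8403\mu+0.8591}
\]
from the input $u_k=1+e^{-0.03k}\big[\sin\frac{3\pi k}{4}+\sin\frac{2\pi k}{5}+\sin\frac{\pi k}{5}\big]$. The regressor $\phi_k=(y_{k-1},y_{k-2},u_{k-1},u_{k-2})$ has a nonzero limit, and no two distinct modes have a real ratio, so Lemma \ref{lem:reg}(ii) applies with $q=0$. The coefficient of an input mode $\mu$ in $p^\top\phi_k$ is a nonzero multiple of
\[
(p_1\mu+p_2)G(\mu)+p_3\mu+p_4 .
\]
Since $G$ has no pole-zero cancellation, the numerator of this function is a nonzero polynomial of degree at most three whenever $p\ne0$. It can vanish at $\mu=1$, but not at all six damped modes. The plant poles have modulus $\sqrt{0.8591}<e^{-0.03}$. Hence $r=e^{-0.03}$.

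For the value $\beta=0.5$ used in \cite{CA}, the best factor is $2^{-1/2}e^{0.00375}\approx0.710$. For $0<\beta<1-e^{-0.0075}\approx0.00747$, no learning rate makes the tuner converge on this input.

\subsection{Comparison To The Original Update And To RLS}
We now show that \eqref{eq:ca} can be far from optimal. Let $m=n-1$ and $0<\varrho<1$, and let $v_1,\dots,v_n$ now denote the standard basis of $\R^n$. Put
\begin{equation}\label{eq:exa}
\phi_k=\begin{cases}v_1+\varrho^kv_n,&k\equiv0\pmod m,\\ v_{j+1},&k\equiv j\pmod m,\quad 1\le j<m.\end{cases}
\end{equation}
By Lemma \ref{lem:reg}(ii), this regressor is regular, and $r=\varrho$ whenever $\varrho\ne|b|$.

\begin{proposition}\label{prop:ca}
Let $\lambda\ge1$ and $\eta>\kappa>0$, and let $F_{-1}$ be diagonal. If $\varrho^{2(n-1)}<1-\kappa/\eta$, then the tuner \eqref{eq:ht}--\eqref{eq:ca} does not converge on the regressor \eqref{eq:exa}.
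\end{proposition}
\begin{proof}
Coordinates $1$ and $n$ decouple from the others and receive corrections only at the times $k=jm$. Put $\delta=\varrho^m$ and $\sigma=\eta/(\eta-\kappa)$, so that $\sigma\delta^2<1$. Fix $\Gamma$ with $\max\{1,\sigma\delta\}<\Gamma<1/\delta$.

\emph{The gain.} At time $k=jm$, let $H_j=\left[\begin{smallmatrix}a_j&c_j\\c_j&d_j\end{smallmatrix}\right]$ be the block of $\lambda^kF_{k-1}^{-1}$ on these two coordinates, and let $s_j=\phi_k^\top F_{k-1}\phi_k$. The matrix inversion lemma gives
\[
H_{j+1}=H_j+\nu_j\begin{bmatrix}1&\delta^j\\\delta^j&\delta^{2j}\end{bmatrix},\qquad
\nu_j=\frac{\kappa\lambda^k}{1+(\eta-\kappa)s_j},\qquad
s_j=\lambda^k\Big[\frac1{a_j}+\frac{(\delta^j-c_j/a_j)^2}{d_j-c_j^2/a_j}\Big].
\]
Since $H_j\ge H_0$, we have $d_j-c_j^2/a_j\ge d_0$ and $\lambda^k/a_j\le s_j\le C\lambda^k$. Thus $\inf_j\nu_j>0$ and $\nu_j\le(\sigma-1)a_j$. It follows that
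\[
a_j\to\infty,\qquad a_j=O(\sigma^j),\qquad c_j=O(\Gamma^j),\qquad \sum_j\nu_j\delta^{2j}<\infty .
\]
The Cauchy--Schwarz inequality, applied to the tails of $c_j=\sum_{i<j}\nu_i\delta^i$, gives $c_j^2=o(a_j)$. Hence $s_j=(1+o(1))/\alpha_j$, where $\alpha_j=\lambda^{-k}a_j$, and
\[
\alpha_{j+1}=\alpha_jR(\alpha_j)(1+o(1)),\qquad R(\alpha)=\lambda^{-m}\Big(1+\frac{\kappa}{\alpha+\eta-\kappa}\Big).
\]
Here $R$ is strictly decreasing and $\alpha R(\alpha)$ is increasing. So for each $\alpha>0$, the sequence eventually stays below $\alpha$ if $R(\alpha)<1$, and above $\alpha$ if $R(\alpha)>1$. Thus $\alpha_j$ and $s_j$ converge in $[0,\infty]$, and
\[
\phi_k^\top g_k=\frac{\beta\lambda s_j\big(1+(\eta-\kappa)s_j\big)}{(1+\eta s_j)^2}
\]
has a finite limit. The vector $g_k$ is parallel to $F_{k-1}\phi_k$, so its last component is $O(|a_j\delta^j-c_j|)=O(\Gamma^j)$. Since $\delta\Gamma<1$, its first component converges.

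\emph{The error.} Let $U_j$ and $W_j$ be the parts of $X_{jm}$ in coordinates $1$ and $n$, and let $A_*=\left[\begin{smallmatrix}1+b&-b\\1&0\end{smallmatrix}\right]$. For some constant matrix $M$,
\[
U_{j+1}=(M+o(1))U_j+O(\delta^j)W_j,\qquad
W_{j+1}=A_*^mW_j+O(\Gamma^j)U_j+O((\delta\Gamma)^j)W_j .
\]
We use the standard fixed point argument for such systems, as in \cite{BL}. Choose $\tau\in(\delta,1/\Gamma)$ that is not the modulus of an eigenvalue of $M$, and put $\hat U_j=\tau^{-j}U_j$. The equation for $\hat U$ has linear part $\tau^{-1}M$, and its other coefficients tend to zero. This matrix has no eigenvalue on the unit circle, so it has a bounded solution operator on bounded forcing sequences. The equation for $W$ has linear part $A_*^m$, and its other coefficients are summable. Since $A_*^m$ has eigenvalues $1$ and $b^m$, it has a bounded solution operator from summable forcing sequences to sequences that tend to zero.

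For large $j_0$, the contraction mapping theorem on bounded sequences indexed by $j\ge j_0$ now gives a solution with $W_j\to(1,1)$. It extends back to time $0$ because each step is invertible. Along this solution, the last component of the parameter error tends to $1$.
\end{proof}

The convergence theorem of \cite{CA} requires $\kappa<2\lambda$ and
\[
\eta\ge\frac{\lambda\big(\kappa+2\lambda+\sqrt{4\kappa^2+(2\lambda-\kappa)^2}\big)}{2\lambda-\kappa}\ge\frac{4\lambda^2}{2\lambda-\kappa}\ge4\kappa .
\]
With a diagonal initial matrix, every such tuning therefore fails on \eqref{eq:exa} when $\varrho<(3/4)^{1/(2n-2)}$. This number tends to $1$ as $n$ grows, while the optimal threshold $|b|^n$ tends to $0$. For $n=4$ and $\beta=0.5$, the two numbers are about $0.953$ and $0.0625$. There is no conflict with the theorem of \cite{CA}, since \eqref{eq:exa} is not PE.

Finally, the parameter error of RLS with forgetting factor $1/\lambda$ and initial covariance $P_0$ is
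\[
\tilde\theta_k=\Big(P_0^{-1}+\sum_{i<k}\lambda^{i+1}\phi_i\phi_i^\top\Big)^{-1}P_0^{-1}\tilde\theta_0 .
\]
If the regressor is regular, has $r>0$ and is eventually bounded away from zero, then \eqref{eq:R2} with $q=0$ gives $\|\tilde\theta_k\|=O\big(k^C(\lambda r^2)^{-k}\big)$. Thus RLS converges exponentially for every $\lambda>r^{-2}$. This includes the range $0<r<|b|^n$, where the tuner fails with every learning rate.

\section{Conclusion}\label{sec:con}
We determined how far a learning rate chosen from the regressors can improve the Heavy Ball tuner with fixed momentum. On regular regressors, exponential convergence is possible exactly when $r>|1-\beta|^n$, and the best factor is then $|1-\beta|^{1/2}r^{-1/(2n)}$. The original update can fail well above this threshold, whereas RLS with enough forgetting can converge below it. We have not settled whether slower than exponential convergence is possible at $r=|1-\beta|^n$. It also remains to find the optimum when the learning rate cannot anticipate the regressors or must tolerate noise.

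\end{document}
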